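# Optimal Residuals for Horizon-Fair Resource Allocation in Virtualized O-RAN Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An O-RAN controller has to be fair both to its base stations and to its servers, although their utilities change unpredictably. Aslan et al. bound the regret of this two-sided problem by prediction errors plus a residual. That residual depends on the algorithm's own iterates, and it is known to vanish only for restricted adversaries. We determine which residuals are possible. Our policy keeps the form of their prediction-error terms and replaces the residual with the regret of a one-dimensional purchasing game. Their bound corresponds to myopic play in this game. We prove that optimal play cannot be beaten by any online policy in large systems. This identifies the minimax regret per agent for all fairness parameters. If $\rho$ is the ratio of the largest to the smallest utility, the value for proportional fairness is $\ln\ln\rho-1+o(1)$ as $\rho\to\infty$ and $(1+o(1))(\rho-1)^2/24$ as $\rho\to1$. Explicit rules attain both limits. With a linear energy term, every policy that has the earlier guarantee can be forced to lose $\frac12\ln\rho-6$ per base station.

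## 1 Introduction

### 1.1 Background & Motivation

In a virtualized radio access network (vRAN), a controller repeatedly splits the load of $I$ virtual base stations (vBSs) among $J$ servers. Aslan, Iosifidis, Ayala-Romero, Garcia-Saavedra and Costa-Perez [1] ask that the time-averaged vBS utilities $u_t$ be $\alpha$-fair and that the time-averaged energy savings $h_t$ be $\beta$-fair. Their main theorem bounds the regret against the best fixed assignment $x^\star$ by

$$
\text{(three prediction-error terms)}+\frac1T\sum_{t=1}^T(\theta_t-\bar\theta)^\top u_t(x^\star)+\frac1T\sum_{t=1}^T(\phi_t-\bar\phi)^\top h_t(x^\star), \tag{1}
$$

where $\theta_t,\phi_t$ are the dual iterates of their algorithm. The prediction-error terms are $O(T^{-1/2})$, so the long-run guarantee rests on the last two sums. We call these the *residual*.

The residual vanishes under the severity conditions of [2], and no policy can remove it for all inputs [2, Theorem 1]. An operator usually cannot certify such conditions for future traffic. It is therefore important to know the smallest regret that can be guaranteed without them. More generally, one would like to know which functions of the benchmark's utilities can replace the residual in (1).

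### 1.2 Methods & Contributions

We read each dual variable as a price. Every vBS and server receives a virtual buyer, which sees the current price and announces a demand. The price is then adjusted according to the gap between demand and delivered utility. The algorithm of [1] implicitly uses a myopic buyer, and we optimize this choice. Our contributions are the following.

- We prove a regret bound for every choice of buyers, with a bound of the form (1) as a special case (Theorem 1).
- We prove a matching converse for large $I$, $J$ and $T$, even under perfect one-step predictions (Theorem 2). It gives the minimax regret per agent and a necessary and sufficient test for any proposed per-agent residual.
- We give explicit buyers that attain the sharp constants for narrow utility ranges and, under proportional fairness, for wide ones (Section 5).
- For $\alpha=1,\beta=0$, we show that guarantee (1) forces a worst-case regret exponentially larger than the optimum. We also find, up to an additive constant per vBS, the cost of keeping (1) within an error $\varepsilon\ge\rho^{-1/3}$ (Theorem 3).

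**Notation.** A bar denotes a time average, so $\bar b=\frac1T\sum_t b_t$ and $\overline{pb}=\frac1T\sum_t p_tb_t$. We write $\ell_{1:t}=\sum_{s\le t}\ell_s$ and $[q]=\{1,\dots,q\}$. A sequence of length $T$ is identified with the step function on $(0,1]$ that has $T$ equal steps.

**Outline of Paper.** Section 2 discusses earlier work and Section 3 sets up the model and the purchasing game. Section 4 contains the policy and its optimality. Section 5 gives explicit rules, and Section 6 quantifies the cost of guarantee (1). Deferred proofs are in the Appendix.

## 2 Literature Review

### 2.1 Horizon Fairness in Networks

Si Salem et al. [2] introduced the adversarial horizon-fair model. They used a Fenchel reformulation related to that of Agrawal and Devanur [3]. Aslan et al. [1] added predictions and a second fairness criterion. The later account [4] retains the residual, and [5] applies the approach to multi-task learning.

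For unrestricted adversaries and $\alpha<1$, Sinha et al. [6] obtain the multiplicative approximation factor $(1-\alpha)^{-(1-\alpha)}$. None of these works determines the minimax additive regret against an unrestricted adversary.

### 2.2 Fairness & Online Optimization

Devanur and Jain [7] derive optimal competitive ratios for matching with concave returns from differential equations. Banerjee, Deo-Campo Vuong and Kleinberg [8] prove exact minimax optimality of water-filling when each resource is shared among a set of compatible agents. Our model has arbitrary concave utilities confined to a range in every slot, and that range enters the optimal constant.

For online Nash welfare with additive values, competitive ratios logarithmic in a ratio of values are known [9, 10]. A doubly logarithmic additive loss thus has precedent, and our contribution on that point is the sharp constant in the present model. Our wide-range example adapts the agent-elimination instances of [10, 11].

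General objectives of average payoffs are studied in [12, 13]. Characterizing attainable regret bounds by probabilistic inequalities is the program of [14].

Several of our tools are also borrowed. The demands play the role of Neely's auxiliary variables [15]. The purchasing game is a form of one-way trading [16], and our threshold rule follows [7, 17]. The value of the game is an additive prophet gap in the spirit of Hill and Kertz [18]. Its dual form compares a sum with a sum of conditional expectations, a classical subject [19]. To our knowledge, its identification with the minimax horizon-fair regret is new.

## 3 System Model and Fairness Regret

### 3.1 Model & Problem Statement

We use the model of [1], with $J\ge2$. In slot $t$ the controller picks $x_t$ from

$$
\mathcal X=\Big\{x\in[0,1]^{I\times J}:\ \sum_j x_{ij}=1\ \text{for every row } i\Big\}.
$$

Concave functions $u_{it}:\mathcal X\to[u_{\min},u_{\max}]$ and $h_{jt}:\mathcal X\to[h_{\min},h_{\max}]$ are then revealed, where $u_{\min},h_{\min}>0$. Their supergradients are bounded in $\ell_\infty$ by a fixed constant, no smaller than the widths of these ranges. An *instance* is any sequence of such functions.

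Let $f_\alpha(y)=(y^{1-\alpha}-1)/(1-\alpha)$ for $\alpha\ge0$, with $f_1=\ln$. We call the vBSs and the servers *agents*. Agent $n$ has utility $v_{nt}$ (either $u_{it}$ or $h_{jt}$), range $[m_n,M_n]$, and fairness function $f_n$ (either $f_\alpha$ or $f_\beta$). A fixed assignment $x$ gives it the sequence $b_n(x)=(v_{nt}(x))_{t\le T}$. Define

$$
\mathrm{Reg}_T(x)=\sum_n\Big[f_n\Big(\frac1T\sum_t v_{nt}(x)\Big)-f_n\Big(\frac1T\sum_t v_{nt}(x_t)\Big)\Big].
$$

The regret of [1] is the supremum of $\mathrm{Reg}_T(x)$ over instances and $x$. Let $\mathcal R_T^\star$ be its minimum over policies, taking expected regret for randomized ones.

Our upper bounds hold on every sample path. Our lower bounds use affine instances fixed in advance. They remain valid if the policy randomizes and sees the functions of slot $t$ before choosing $x_t$.

### 3.2 Reformulation & Solution Approach

Fix one agent and drop its index. Put $\rho=M/m$ and $P=[f'(M),f'(m)]$, and let $d$ be the length of $P$.

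A *demand rule* maps each price history $p_1,\dots,p_t\in P$ to a demand $z_t\in[m,M]$. The buyer earns $f(\bar z)-\overline{pz}$. Its regret against a purchase plan $b\in[m,M]^T$ is

$$
\Lambda(p,b)=f(\bar b)-f(\bar z)-\overline{p(b-z)}. \tag{2}
$$

The *myopic rule* maximizes $f(z_t)-p_tz_t$. By Jensen's inequality and comparison with the constant demand $\bar b$, it earns at least $f(\bar b)-\bar p\,\bar b$. Hence it satisfies

$$
\Lambda(p,b)\le S(p,b):=\bar p\,\bar b-\overline{pb}. \tag{3}
$$

With $p=-\theta$ or $p=-\phi$, the quantity $S$ is exactly one agent's share of the residual in (1).

A *penalty* is a bounded, $L^1$-continuous function $\Pi$ of $[m,M]$-valued step functions. It represents a candidate residual that does not refer to any algorithm. Examples are $\Pi=0$ and multiples of $\overline{|b-\bar b|}$, the normalized budgeted severity of [2].

A *scenario* consists of a finite probability space, a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$, and a random $b\in[m,M]^T$ that need not be adapted. Its *value* is

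$$
\mathbb E\big[f(\bar b)-f(\bar a)-\Pi(b)\big],\qquad\text{where } a_t=\mathbb E[b_t\mid\mathcal F_t]. \tag{4}
$$

Let $\Gamma_T(\Pi)$ be the supremum of (4) over scenarios, and let $\Gamma(\Pi)=\sup_T\Gamma_T(\Pi)$. We omit $\Pi$ when it is zero. We write $\Gamma^u$ and $\Gamma^h$ for the constants of the vBSs and the servers.

**Lemma 1.** For every penalty and every $T$,
$$
\min_{\text{demand rules}}\ \sup_{p,b}\ \big[\Lambda(p,b)-\Pi(b)\big]=\Gamma_T(\Pi).
$$

## 4 Learning Algorithms and Assignment Policy

### 4.1 OFTRL Algorithms

Assignments and prices are learned by optimistic follow-the-regularized-leader (OFTRL) [20], with the scale-free tuning of [21].

Let $\mathcal Y$ be compact and convex, with diameter $D$ in a norm $\|\cdot\|$. Let $r:\mathcal Y\to[0,R]$ be continuous and 1-strongly convex. Given linear losses $\ell_t$ and predictions $\tilde\ell_t$, put $e_t=\|\ell_t-\tilde\ell_t\|_*$ and $\lambda_1=0$, and set

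$$
y_t\in\arg\min_{y\in\mathcal Y}\big\{\lambda_tr(y)+\langle\ell_{1:t-1}+\tilde\ell_t,y\rangle\big\},\qquad
\lambda_{t+1}=\lambda_t+\frac1R\min\Big\{De_t,\frac{e_t^2}{2\lambda_t}\Big\}. \tag{5}
$$

The last minimum is read as $De_t$ when $\lambda_t=0$. The next bound is of a standard type.

**Lemma 2.** For all $y\in\mathcal Y$, $\ \sum_t\langle\ell_t,y_t-y\rangle\le2\sqrt{(R+D^2)\sum_te_t^2}$.

On each row of $\mathcal X$ we use the shifted negative entropy and the $\ell_1$ norm, so $R=\ln J$ and $D=2$. On each $P_n$ we use half the squared distance to the midpoint, so $R=d_n^2/8$ and $D=d_n$. These updates are a softmax and a clipping. If $d_n=0$, the price stays fixed.

### 4.2 Horizon-Fair Assignment Policy

> **Algorithm 1: Assignment with virtual buyers**
>
> Input: one demand rule per agent. In each slot $t$:
>
> 1. Obtain predictions $\tilde g_t$ and $\tilde\kappa_{nt}$. Compute $x_t$ and the prices $p_{nt}$ by (5).
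> 2. Compute each demand $z_{nt}$ from $p_{n1},\dots,p_{nt}$.
> 3. Apply $x_t$. Form $g_t=\sum_np_{nt}\nabla v_{nt}(x_t)$ and $\kappa_{nt}=v_{nt}(x_t)-z_{nt}$.
> 4. Give the loss $-g_{it}$ (row $i$ of $-g_t$) to row $i$, and the loss $\kappa_{nt}$ to price $n$.

The prediction errors enter through

$$
\mathcal E_T=\frac{2\sqrt{4+\ln J}}{T}\sum_i\sqrt{\sum_t\|g_{it}-\tilde g_{it}\|_\infty^2}+\frac{3}{\sqrt2\,T}\sum_nd_n\sqrt{\sum_t(\kappa_{nt}-\tilde\kappa_{nt})^2}.
$$

This is zero for exact predictions. It is $O(T^{-1/2})$ for any bounded predictions, including zero ones.

**Theorem 1.** For all demand rules, all instances and all $x\in\mathcal X$, Algorithm 1 satisfies
$$
\mathrm{Reg}_T(x)\le\mathcal E_T+\sum_n\Lambda_n\big(p_n,b_n(x)\big). \tag{6}
$$
In particular, let $\Pi^u,\Pi^h$ be penalties for the two sides, and let $\Pi_n$ be the one for agent $n$. With the rules of Lemma 1,
$$
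\mathrm{Reg}_T(x)\le\mathcal E_T+\sum_n\Pi_n(b_n(x))+I\,\Gamma^u(\Pi^u)+J\,\Gamma^h(\Pi^h). \tag{7}
$$

*Proof.* Fix an agent and write $y_t=v_t(x_t)$ and $b_t=v_t(x)$. Let $R^n$ be the regret of its price learner. Since $f'(\bar y)\in P$,
$$
\overline{p(y-z)}\le f'(\bar y)(\bar y-\bar z)+R^n/T.
$$
By concavity,
$$
f(\bar z)-f(\bar y)\le f'(\bar y)(\bar z-\bar y)\le\overline{p(z-y)}+R^n/T.
$$
Combining this with (2) gives
$$
f(\bar b)-f(\bar y)\le\Lambda(p,b)+\overline{p(b-y)}+R^n/T.
$$
Now sum over agents. Prices are positive and utilities are concave, so the middle terms total at most $\frac1T\sum_t\langle g_t,x-x_t\rangle$. Applying Lemma 2 to every row and every price gives (6). Lemma 1 then gives (7). ∎

**Discussion.** With myopic rules, (3) and (6) give a bound of the form (1). By Cauchy–Schwarz, $\mathcal E_T$ is at most the three prediction-error terms of [1], up to a factor 2 in the primal term. The proof accepts any linear learners, including theirs. Bound (7) contains no dual iterates outside $\mathcal E_T$ and places no restriction on the adversary.

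### 4.3 Optimality of the Policy

Call a scenario *$(q,K)$-regular* if its probability space is $[q]$ with the uniform law, and the horizon splits into $K$ intervals, or *phases*, on which $b_t$ and $\mathcal F_t$ do not change. The next lemma turns its outcomes into a population of agents.

**Lemma 3.** Take a $(q,K)$-regular scenario of value $V$ for a side with $N$ agents. Suppose each vector $(b_t(\omega))_{\omega\in[q]}$ has at most $J$ distinct rearrangements, and reserve $K$ rows of $x$. There are random affine utilities for this side, depending only on those rows, and a random choice $x^\circ$ of those rows, with the following property. For every policy, the side's expected contribution to $\mathrm{Reg}_T(x^\circ)-\sum_n\Pi_n(b_n(x^\circ))$ is at least
$$
q\lfloor N/q\rfloor V-q\sup|\Pi|.
$$
This holds even if the policy also sees arbitrary independent information.

**Theorem 2.** Fix the fairness parameters, ranges and penalties, and let $\varepsilon>0$. There is $n_0$ such that, whenever $I,J,T\ge n_0$, every policy admits an instance and an $x$ with
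$$
\mathbb E\,\mathrm{Reg}_T(x)\ge\sum_n\Pi_n(b_n(x))+I\,\Gamma^u(\Pi^u)+J\,\Gamma^h(\Pi^h)-\varepsilon(I+J).
$$

*Proof.* For each side, choose a scenario of some length $K$ with value above $\Gamma(\Pi)-\varepsilon/4$, and discard its null outcomes. The value is continuous in the remaining probabilities, so we may take them rational. Split the outcomes into equally likely copies that the filtration does not distinguish. The space becomes uniform on some $[q]$.

Stretch each slot into a phase of $\lfloor T/K\rfloor$ or $\lceil T/K\rceil$ slots. The resulting step functions converge in $L^1$ to the original ones. For large $T$ we thus have a $(q,K)$-regular scenario of value above $\Gamma(\Pi)-\varepsilon/2$, with $q$ and $K$ independent of $T$.

For large $I$ and $J$, the two sides can use disjoint rows, and $J\ge q!$ holds for both. Apply Lemma 3 to the two sides independently. The losses from rounding $N/q$ are bounded independently of $I,J,T$, so they are eventually below $\varepsilon(I+J)/2$. Some realization of the instance and of $x^\circ$ attains at least the average. ∎

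Call $(\Pi^u,\Pi^h)$ *attainable* if, for all $I$ and $J$, some policies guarantee $\mathbb E\,\mathrm{Reg}_T(x)\le\sum_n\Pi_n(b_n(x))+o(1)$ as $T\to\infty$, uniformly over instances and $x$.

**Corollary 1.**

(a) $\limsup_T\mathcal R_T^\star\le I\Gamma^u+J\Gamma^h$ for all $I,J$. As $I,J\to\infty$, $\liminf_T\mathcal R_T^\star\ge I\Gamma^u+J\Gamma^h-o(I+J)$.

(b) A pair of penalties is attainable if and only if $\Gamma^u(\Pi^u)\le0$ and $\Gamma^h(\Pi^h)\le0$.

*Proof.* Part (a) combines the two theorems with zero penalties. Sufficiency in (b) is (7). For necessity, suppose one constant is positive. Apply Theorem 2 with $\varepsilon$ equal to half of it, and make that side much larger than the other. ∎

**Discussion.** Any pair of penalties attainable by some online policy is attained by Algorithm 1 with suitable buyers. The threshold $n_0$ can be very large, and we do not determine the minimax value for every fixed $I$ and $J$. Corollary 2 below needs only moderate sizes. The converse concerns the function class of the main theorem of [1], rather than the particular utilities fitted in its experiments.

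## 5 Explicit Demand Rules

In this section $f=f_\alpha$ with $\alpha>0$, and $L=1+\ln\rho$.

### 5.1 Implementation

Lemma 1 is an existence statement. For $\Pi=0$, a short game is enough to approximate the optimal rule.

**Proposition 1.** For every $K$,
$$
\Gamma_K\le\Gamma\le\Gamma_K+\frac{|f''(m)|(M-m)^2}{8K}.
$$
For fixed $\alpha,m,M$, a rule with $\Lambda\le\Gamma+\varepsilon$ can be obtained from one convex program with $(1/\varepsilon)^{O(1/\varepsilon)}$ variables. The program does not depend on $I$, $J$ or $T$.

The remaining rules need constant memory per agent.

### 5.2 Rules & Regret Bounds

Let $\psi$ be positive, continuous and nonincreasing on $[m,M]$. The *threshold rule* starts from $Z_0=m$ and sets

$$
z_t\in\arg\max_{z\in[m,M]}\Big\{T\int_{Z_{t-1}}^{Z_{t-1}+(z-m)/T}\psi\ -\ p_tz\Big\},\qquad Z_t=Z_{t-1}+\frac{z_t-m}{T}. \tag{8}
$$

Define $\chi(Z)\ge1$ by
$$
\int_1^{\chi(Z)}\frac{ds}{s-(s^\alpha-1)/\alpha}=\ln\frac MZ .
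$$

**Proposition 2.** With $\psi(Z)=(Z\chi(Z))^{-\alpha}$, rule (8) satisfies
$$
\Lambda\le\alpha m^{1-\alpha}\int_1^{\chi(m)}(s-1)s^{-\alpha-1}\,ds .
$$
For $\alpha=1$ we have $\chi(Z)=1+\ln(M/Z)$, and the bound is $\ln L-1+1/L$. In this case $\Gamma=\ln\ln\rho-1+o(1)$ as $\rho\to\infty$.

For narrow ranges, the buyer should react to prices $3/2$ times as strongly as the myopic one. Put $c=(m+M)/2$ and $\nu=-f''(c)$. The *linear rule* is

$$
z_t=\operatorname{clip}_{[m,M]}\Big(c+\frac{3}{2\nu}\big(f'(c)-p_t\big)\Big). \tag{9}
$$

**Proposition 3.** Rule (9) satisfies $\Lambda\le\frac1{24}\big[\nu(M-m)^2+f'''(m)(M-m)^3\big]$. Conversely, $\Gamma\ge\frac1{24}\big[\nu(M-m)^2-f'''(m)(M-m)^3\big]$.

**Corollary 2.** Let both ranges have ratio $\rho$, and let $\mathcal R^\star$ be any limit point of $\mathcal R_T^\star$ as $T\to\infty$.

(a) If $\alpha=\beta=1$, $\rho\to\infty$ and $I,J\ge\ln^2\rho$, then
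$$
\mathcal R^\star=(I+J)\big(\ln\ln\rho-1+o(1)\big).
$$

(b) If $I\ge4$ and $J$ are even and $\rho\to1$, then
$$
\mathcal R^\star=\big(1+O(\rho-1)\big)\frac{(\rho-1)^2}{24}\big(I\alpha u_{\min}^{1-\alpha}+J\beta h_{\min}^{1-\beta}\big).
$$

One can also keep the residual of [1] almost intact while capping it. For $\alpha=1$ and $\varepsilon\in(0,1]$, the *hedged rule* runs two buyers separately: the myopic one, and rule (8) with $\psi(Z)=\varepsilon/(LZ)$. It announces the larger of their demands.

**Proposition 4.** The hedged rule satisfies $\Lambda(p,b)\le\varepsilon+\min\{S(p,b),\ \ln(L/\varepsilon)\}$.

**Discussion.** Each of these bounds can be substituted into (6). The myopic and linear rules do not use $T$. The other rules do, whereas the algorithm of [1] does not. The next section shows that neither knowledge of $T$ nor the slack $\varepsilon$ can be dropped in general.

## 6 Proportional Fairness with a Linear Energy Term

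Let $\alpha=1$, $\beta=0$ and $\rho=u_{\max}/u_{\min}$, and assume $h_{\max}-h_{\min}\ge2I\rho/J$. Call an instance *steady* if $u_t(x^\star)$ and $h_t(x^\star)$ are constant in time for every optimal $x^\star$. On steady instances the residual in (1) is zero.

**Theorem 3.**

(a) Let $1\le K<J$ and $\varepsilon\in(0,1]$ satisfy $8\cdot4^K\le\varepsilon^2\rho$, and let $T\ge2^{K+3}/\varepsilon$. If a policy has expected regret at most $\varepsilon I$ on all steady instances, then on some instance its expected regret is at least $I(\ln(K/\varepsilon)-4)$.

(b) For any policy that is not told $T$, the limit superior over $T$ of its worst-case expected regret is at least $I(\frac12-o(1))\ln\rho$ as $\rho\to\infty$.

**Discussion.** Take $\rho\ge32$, $K=1$ and $\varepsilon=\sqrt{32/\rho}$. A policy satisfying (1) has regret $O(T^{-1/2})$ on steady instances. For large $T$, its worst-case regret is therefore at least
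$$
I\big(\tfrac12\ln\rho-6\big).
$$
In the same setting the servers have $\Lambda=0$. So Algorithm 1 with Proposition 2 guarantees, on every instance,
$$
I(\ln L-1+1/L)+O(T^{-1/2}).
$$
Thus no sharper analysis of the algorithm of [1] could give our bound.

For $\varepsilon\ge\rho^{-1/3}$ and large $\rho$, take $K=\lfloor\log_4(\rho^{1/3}/8)\rfloor$ and $J>K$. Part (a) then gives $\ln(L/\varepsilon)-O(1)$ per vBS, which matches Proposition 4 up to an additive constant.

## 7 Conclusions

The residual in the two-sided horizon-fair bound of [1] is the loss of a myopic buyer in a scalar game. Solving that game gives the optimal worst-case regret per agent in large systems, and it decides which per-agent residuals are attainable. Two questions remain open: the exact minimax value for fixed $I$ and $J$, and the efficient computation of $\Gamma$ between the two regimes solved here.

## Appendix

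### A.1 Proof of Lemma 1

*Lower bound.* Given a scenario, use the prices $p_t=\mathbb E[f'(\bar a)\mid\mathcal F_t]\in P$. Under any rule, $z_t$ is $\mathcal F_t$-measurable. Therefore
$$
\mathbb E[f'(\bar a)(z_t-a_t)]=\mathbb E[p_t(z_t-a_t)]=\mathbb E[p_t(z_t-b_t)].
$$
Concavity gives $\mathbb Ef(\bar z)\le\mathbb Ef(\bar a)-\mathbb E\,\overline{p(b-z)}$. Hence $\mathbb E[\Lambda-\Pi]$ is at least the value (4).

*Upper bound.* The set of rules is a product of copies of $[m,M]$, one for each price history, so it is compact. For each pair $(p,b)$, the condition $\Lambda(p,b)-\Pi(b)\le\Gamma_T(\Pi)$ defines a closed set of rules. It therefore suffices to satisfy the conditions for any finite set $\Omega$ of pairs.

Only finitely many demands then matter, and $\Lambda$ is convex and continuous in them. The minimax theorem gives
$$
\min_{\text{rules}}\max_{\Omega}\,[\Lambda-\Pi]=\max_{\mu}\min_{\text{rules}}\mathbb E_\mu[\Lambda-\Pi],
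$$
where $\mu$ ranges over distributions on $\Omega$.

Given $\mu$, let $\mathcal F_t$ be generated by $p_1,\dots,p_t$. Choose $z_t=\mathbb E_\mu[b_t\mid\mathcal F_t]$, with arbitrary demands on null histories. Then $\mathbb E_\mu[p_t(b_t-z_t)]=0$. So $\mathbb E_\mu[\Lambda-\Pi]$ is the value of a scenario, and it is at most $\Gamma_T(\Pi)$. ∎

### A.2 Proof of Lemma 2

Let $\Phi_t=\min_y\{\lambda_tr(y)+\langle\ell_{1:t},y\rangle\}$, attained at $y_t^+$, and let $\Phi_0=0$. The objective minimized by $y_t$ is $\lambda_t$-strongly convex. Its minimum is at least $\Phi_{t-1}+\langle\tilde\ell_t,y_t\rangle$, because $r\ge0$ and $\lambda_t$ is nondecreasing. With $s=\|y_t^+-y_t\|\le D$, we get
$$
\Phi_t\ge\Phi_{t-1}+\langle\tilde\ell_t,y_t\rangle+\tfrac{\lambda_t}2s^2+\langle\ell_t-\tilde\ell_t,y_t^+\rangle
\ge\Phi_{t-1}+\langle\ell_t,y_t\rangle-\big(e_ts-\tfrac{\lambda_t}2s^2\big).
$$
The last bracket is at most $\delta_t:=\min\{De_t,e_t^2/(2\lambda_t)\}$.

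Since $\Phi_T\le\lambda_TR+\langle\ell_{1:T},y\rangle$, the regret is at most $\lambda_TR+\sum_t\delta_t\le2\sum_t\delta_t$. Finally,
$$
\Big(\sum_t\delta_t\Big)^2=\sum_t(2R\lambda_t\delta_t+\delta_t^2)\le(R+D^2)\sum_te_t^2. \qquad ∎
$$

### A.3 Proof of Lemma 3

Form $q$ groups of $\lfloor N/q\rfloor$ identical agents. The fewer than $q$ remaining agents get the constant utility $m$, and together they contribute at least $-q\sup|\Pi|$. We view random variables on $[q]$ as vectors in $\mathbb R^q$.

Draw a uniform permutation $\sigma$ of $[q]$. Let $\Sigma_t$ be the set of permutations $\pi$ such that $\pi(\gamma)$ and $\sigma(\gamma)$ lie in the same atom of $\mathcal F_t$ for every group $\gamma$. The set $\Sigma_t$ determines $\Sigma_1,\dots,\Sigma_{t-1}$. Given $\Sigma_t$, each $\sigma(\gamma)$ is uniform on its atom.

For each phase, label the rearrangements of $b_t$ with distinct servers, independently of $\sigma$. Let $B_t=\{b_t\circ\pi:\pi\in\Sigma_t\}$. In slot $t$ of phase $k$, the vector of group utilities is
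$$
U_t(x)=a_t\circ\sigma+\sum_{w\in B_t}x_{k,w}\,(w-a_t\circ\sigma),
$$
where $x_{k,w}$ is the entry of the $k$-th reserved row at the server labeled $w$.

This is a convex combination of vectors in $[m,M]^q$. The function $U_t$ is determined by $\Sigma_t$. Let $x^\circ$ put all of row $k$ on $b_t\circ\sigma$, so that $U_t(x^\circ)=b_t\circ\sigma$.

Put $p_t=\mathbb E[f'(\bar a)\mid\mathcal F_t]$. For $\pi\in\Sigma_t$ we have $p_t\circ\pi=p_t\circ\sigma$ and $a_t\circ\pi=a_t\circ\sigma$. Hence
$$
\langle p_t\circ\sigma,\ b_t\circ\pi-a_t\circ\sigma\rangle=\langle p_t,b_t-a_t\rangle=0 .
$$
It follows that
$$
\langle p_t\circ\sigma,\ U_t(x)-a_t\circ\sigma\rangle=0\qquad\text{for all }x. \tag{10}
$$

Condition on the policy's randomness and independent information. Then $y_t=U_t(x_t)$ is determined by $\Sigma_t$. By concavity,
$$
\sum_\gamma f(\bar y_\gamma)\le\sum_\omega f(\bar a(\omega))+\frac1T\sum_t\big\langle f'(\bar a)\circ\sigma,\ y_t-a_t\circ\sigma\big\rangle .
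$$
Since $\mathbb E[f'(\bar a)\circ\sigma\mid\Sigma_t]=p_t\circ\sigma$, each inner product has mean zero by (10).

For every $\sigma$, the comparator's penalized objective over one agent from each group is $\sum_\omega[f(\bar b(\omega))-\Pi(b(\omega))]$. These $q$ agents therefore contribute at least $qV$ in expectation. Multiplying by $\lfloor N/q\rfloor$ completes the proof. ∎

### A.4 Proof of Proposition 1

We convert a $K$-slot rule into a $T$-slot rule. Regard $p$ and $b$ as step functions. Draw independent uniform times $\tau_k\in((k-1)/K,k/K]$, and put $\hat p_k=p(\tau_k)$ and $\hat b_k=b(\tau_k)$. Let $\hat z$ be the response of the $K$-slot rule to $\hat p$.

For $s$ in the $k$-th interval, set $z(s)=\mathbb E[\hat z_k\mid\tau_k=s]$. Let $z_t$ be the mean of $z(s)$ over slot $t$. This is a deterministic function of $p_1,\dots,p_t$.

Let $\hat B$ and $\hat Z$ be the averages of $\hat b$ and $\hat z$. Then
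$$
\mathbb E\hat B=\bar b,\qquad \mathbb E\hat Z=\bar z,\qquad \overline{p(b-z)}=\mathbb E\,\frac1K\sum_k\hat p_k(\hat b_k-\hat z_k).
$$
Jensen's inequality gives $f(\bar z)\ge\mathbb Ef(\hat Z)$. Since $\operatorname{Var}\hat B\le(M-m)^2/(4K)$, Taylor's theorem gives
$$
f(\bar b)\le\mathbb Ef(\hat B)+\frac{|f''(m)|(M-m)^2}{8K}.
$$
So the conversion increases $\sup\Lambda$ by at most the last term, and Lemma 1 yields the stated inequality.

Rounding prices to a grid of mesh $\delta$ costs at most $\delta(M-m)$. On the grid, minimizing $\sup\Lambda$ is a convex program with one variable per price history. Take $K$ and $1/\delta$ of order $1/\varepsilon$. ∎

### A.5 Proofs of Propositions 2 and 4

The optimality condition in (8) is $(\psi(Z_t)-p_t)(b_t-z_t)\le0$ for all $b_t\in[m,M]$. Write $Z=Z_T=\bar z$. Since $Z_t$ is nondecreasing and $\psi$ is nonincreasing,
$$
\overline{p(b-z)}\ge\frac1T\sum_t\psi(Z_t)\big[(b_t-m)-(z_t-m)\big]\ge\psi(Z)(\bar b-m)-\int_m^Z\psi . \tag{11}
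$$
If $\psi(Z)=f'(y(Z))$, maximizing over $\bar b>0$ gives
$$
\Lambda\le H(Z):=f(y(Z))-\psi(Z)(y(Z)-m)-f(Z)+\int_m^Z\psi . \tag{12}
$$

*Upper bound in Proposition 2.* The function $s-(s^\alpha-1)/\alpha$ equals 1 at $s=1$ and is at most $s$ afterwards. The integral defining $\chi$ therefore diverges at the first zero of this function, or at infinity if there is none. So $\chi$ is well defined.

For $y=Z\chi(Z)$, differentiation gives $y'=(\chi^\alpha-1)/\alpha\ge0$. Thus $\psi=y^{-\alpha}$ is nonincreasing, and
$$
H'=-\psi'\cdot(y-m)-Z^{-\alpha}+\psi\le\alpha y^{-\alpha}y'-Z^{-\alpha}+y^{-\alpha}=0 .
$$
Hence $\Lambda\le H(m)=m^{1-\alpha}\big[f(\chi(m))-\chi(m)^{-\alpha}(\chi(m)-1)\big]$, which is the stated integral.

*Lower bound for $\alpha=1$.* Let $q=\lceil\ln^{3/2}\rho\rceil$, and define $\delta$ by $e^{\delta q}=(\rho-1)/q^2$. As $\rho\to\infty$, we have $\delta\to0^+$ and $\delta q\sim\ln\rho$. Put $c_k=(M-m)e^{-\delta(q-k)}$, so that $c_k\ge mq^2$.

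Use $q$ slots and a uniform $\omega\in[q]$. Set $b_k=m+c_k\mathbf 1\{\omega=k\}$, and let $\mathcal F_k$ have atoms $\{1\},\dots,\{k-1\},\{k,\dots,q\}$. Then $\bar b\ge c_\omega/q$. Using $1/(1-e^{-\delta})\le1+1/\delta$ and $m\le c_\omega/q^2$, we also have
$$
\bar a=m+\frac1q\sum_{k\le\omega}\frac{c_k}{q-k+1}\le\frac{c_\omega(2+1/\delta)}{q(q-\omega+1)} .
$$
The value of this scenario is therefore at least
$$
\frac{\ln q!}{q}-\ln(2+1/\delta)\ge\ln(\delta q)-1-\ln(1+2\delta)=\ln\ln\rho-1-o(1).
$$

*Proposition 4.* Let $z_t^0=1/p_t$ and $z_t^1$ be the two demands, with regrets $\Lambda^0$ and $\Lambda^1$. Inequality (12) with $y=LZ/\varepsilon$ gives
$$
\Lambda^1\le\ln(L/\varepsilon)-1+\frac\varepsilon L+\frac\varepsilon L\ln\rho=\ln(L/\varepsilon)-1+\varepsilon .
$$
Inequality (11) with $b\equiv m$ gives $\overline{p(z^1-m)}\le\varepsilon$.

The demand $z=\max\{z^0,z^1\}$ is at least each of the two. It also satisfies $z\le z^0+(z^1-m)$ and $z\le z^1+z^0$. Since $\overline{pz^0}=1$, we get $\Lambda\le\min\{\Lambda^0+\varepsilon,\Lambda^1+1\}$. Now apply (3). ∎

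### A.6 Proofs of Proposition 3 and Corollary 2

Put $s=(M-m)/2$. On $[m,M]$, $f$ differs from its second-order Taylor polynomial at $c$ by at most $\eta=f'''(m)s^3/6$. Note that $2\eta=f'''(m)(M-m)^3/24$.

*Upper bound.* Let $\hat p_t=f'(c)-\frac{2\nu}3(z_t-c)$. Rule (9) gives $(\hat p_t-p_t)(b_t-z_t)\le0$, whether or not the demand is clipped. With $B=b-c$ and $Y=z-c$, it follows that
$$
\Lambda\le2\eta+\nu\Big[\tfrac12\bar Y^2-\tfrac12\bar B^2+\tfrac23\overline{Y(B-Y)}\Big].
$$
We have $\frac23Y(B-Y)=\frac16B^2-\frac16(B-2Y)^2$. By Jensen's inequality, the bracket is at most
$$
\tfrac16\overline{B^2}+\tfrac12\bar Y^2-\tfrac12\bar B^2-\tfrac16(\bar B-2\bar Y)^2
=\tfrac16\overline{B^2}-\tfrac16(2\bar B-\bar Y)^2\le\frac{s^2}6=\frac{(M-m)^2}{24}.
$$

*Lower bound.* Use two equally likely outcomes and two phases, of lengths $T/3$ and $2T/3$. The phase values of $b$ are $(M,m)$ in one outcome and $(m,M)$ in the other. The filtration is trivial in the first phase and reveals the outcome in the second. Then $\bar b=c\mp s/3$ and $\bar a=c\mp2s/3$. The value is at least
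$$
\tfrac\nu2s^2\big(\tfrac49-\tfrac19\big)-2\eta=\frac{\nu s^2}6-2\eta .
$$

*Corollary 2.* The upper bounds follow from (6) and Propositions 2 and 3. For the lower bounds, stretch the scenarios above to $T$ slots and apply Lemma 3 to each side, using disjoint rows.

The scenario of A.5 needs $q$ rows per side and $q$ servers. These are available for large $\rho$ when $I,J\ge\ln^2\rho$. Rounding loses $O(q\ln\ln\rho)=o(I+J)$.

The two-outcome scenario needs two rows per side and two servers. There is no rounding loss when $I$ and $J$ are even. ∎

### A.7 Proof of Theorem 3

Write $[m,M]=[u_{\min},u_{\max}]$. Choose $\delta\in[\varepsilon2^{-K-3},\varepsilon2^{-K-2}]$ with $\delta T$ an integer. Put $y_k=2^km/\varepsilon$ for $k\le K$, and $c=2y_K$. The hypothesis gives $c\le y_K/\delta\le M$.

There are $K$ initial phases of $\delta T$ slots each. In phase $k$, all vBSs have the same utility $u_t(x)$, which is linear in the first row of $x$. Its value is

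- $y_k/\delta$ at server $k$;
- $m$ at the other servers in $[K]$;
- $c$ at all remaining servers.

Every server has $h_{jt}(x)=h_0-\frac IJ(u_t(x)-c)/y_k$, where $h_0$ is the midpoint of its range. The assumption on that range makes these functions admissible.

Define the *spending* in phase $k$ as $s_k=\frac1{Ty_k}\sum_{t\in\text{phase }k}u_t(x_t)$. In every instance below, the objective is a constant plus $I(\ln\bar u-\text{total spending})$.

*A steady instance.* Run all $K$ phases, and then set $u\equiv c$ and $h\equiv h_0$. Server $K+1$ yields $\bar u=c$ with total spending
$$
s^\circ=\delta c\sum_k1/y_k<\varepsilon/2 .
$$
Any actions with total spending $s$ have $\bar u\le c+\sum_ks_ky_k\le c(1+s/2)$. Since $\ln(\bar u/c)\le\bar u/c-1$, their loss per vBS relative to server $K+1$ is at least
$$
s-s^\circ-(\bar u/c-1)\ \ge\ s/2-s^\circ. \tag{13}
$$

For a fixed assignment, the left side of (13) is affine in the first row. It is zero at servers outside $[K]$. It is positive at servers in $[K]$, since each of them spends at least 1. So every optimal assignment avoids $[K]$, and the instance is steady.

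The assumption on the policy and (13) now give $\mathbb E\sum_ks_k\le3\varepsilon$.

*Truncated instances.* Instance $k$ runs the first $k$ phases, and then sets $u\equiv m$ and $h\equiv h_0$. Server $k$ yields $\bar u\ge y_k$ and spends at most $1+s^\circ\le3/2$.

During the first $k$ phases the policy behaves as on the steady instance. Its average utility thus satisfies
$$
\bar u/y_k\le W_k:=\varepsilon2^{-k}+\sum_{l\le k}2^{l-k}s_l .
$$
Its spending is nonnegative. By Jensen's inequality, its expected regret per vBS is at least
$$
-\ln\mathbb EW_k-3/2. \tag{14}
$$
Since $\sum_k\mathbb EW_k\le\varepsilon+2\cdot3\varepsilon$, some $k$ has $\mathbb EW_k\le7\varepsilon/K$. As $\ln7+3/2<4$, this proves (a).

*Unknown horizon.* Take $K=1$ and $\varepsilon=\sqrt{32/\rho}$. Suppose the worst-case expected regret is at most $RI$ at both horizons $\delta T$ and $T$.

At horizon $\delta T$, put $w=s_1/\delta$. The regret per vBS against server 2 is
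$$
\ln2-2-\ln w+w\ge w/2-1 .
$$
Hence $\mathbb Es_1\le2\delta(R+1)\le\varepsilon(R+1)/4$, and $\mathbb EW_1\le\varepsilon(R+3)/4$. At horizon $T$, (14) gives
$$
R+\ln(R+3)\ge\ln(4/\varepsilon)-3/2=\tfrac12\ln\rho-O(1).
$$
This holds for all large $T$, which proves (b). ∎
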